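# On Separating All Pairs from Two Families of Convex Polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract** Take families of $m$ and $n$ convex polyhedra in $\mathbb R^d$, each polyhedron defined by $k$ inequalities, with $d\ge2$ and $k$ fixed. We partition the $mn$ pairs into product blocks so that, within a block, either all pairs overlap or all are properly separated along faces with the same labels. Our bound on the total size of the blocks is optimal for all $m$ and $n$, up to a factor $(mn)^\varepsilon$, already for simplices. The blocks can be found within the same bound on expected time, on a real RAM. In particular, $n$ such polyhedra can be tested for being a packing in expected time $O(n^{2-2/(d+1)+\varepsilon})$, whereas range searching in parameter space saves only order $1/d^2$ in the exponent. For $d\ge3$, a smaller exponent would also give a smaller exponent for Hopcroft's problem in $\mathbb R^d$.

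**Keywords** Proper separation · Packings · Biclique partitions · Polynomial partitioning · Zarankiewicz's problem

## 1 Introduction

Say that two convex polyhedra *overlap* if their relative interiors meet, and call a family a *packing* if no two of its members overlap. Nonempty polyhedra fail to overlap exactly when they can be properly separated, that is, separated by a hyperplane that does not contain both [17, Theorem 11.3]. Wright [19, Theorem 2] showed that large faces always certify this:

*Properly separable nonempty polyhedra $A$ and $B$ have nonempty faces $F_A$ and $F_B$, cut out by parallel properly separating hyperplanes, with*
$$\dim F_A+\dim F_B\ \ge\ \dim(A\cup B)-1. \tag{1}$$

His motivation came from tiling and packing, and he suggested that the criterion might yield tools for detecting overlaps in large collections in higher dimensions. Applied to one pair at a time, it takes quadratic time. We determine how far its certificates can be shared among pairs.

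For a polyhedron $A$ given by $k$ numbered inequalities, let $A_I$ be the face on which the inequalities indexed by $I$ are tight. Given lists $\mathcal A$ and $\mathcal B$, a *block* is a product $U\times V$ of nonempty sublists, and its *size* is $|U|+|V|$. Put $\alpha=\lceil d/2\rceil$ and $\beta=\lfloor d/2\rfloor+1$. For $m,n\ge1$, define
$$\Delta(m,n)=\min\Bigl\{m,\ n,\ (mn)^{\frac1{d+1}},\ (mn^\beta)^{\frac1{\beta(\alpha+1)}},\ (m^\beta n)^{\frac1{\beta(\alpha+1)}}\Bigr\},\qquad \Phi(m,n)=\frac{mn}{\Delta(m,n)}. \tag{2}$$
The function $\Phi$ is symmetric, and for $m\ge n$ it equals
$$\Phi(m,n)=\begin{cases}(mn)^{d/(d+1)}&\text{if } m\le n^{\beta/\alpha},\\[2pt] m^{1-\frac1{\beta(\alpha+1)}}\,n^{\frac{\alpha}{\alpha+1}}&\text{if } n^{\beta/\alpha}\le m\le n^{\alpha\beta},\\[2pt] m&\text{if } m\ge n^{\alpha\beta}.\end{cases}$$

**Theorem 1** *Fix $d\ge2$, $k\ge1$ and $\varepsilon>0$. Let $\mathcal A$ and $\mathcal B$ be lists of $m$ and $n$ nonempty polyhedra in $\mathbb R^d$, each given by $k$ weak linear inequalities. Then $\mathcal A\times\mathcal B$ can be partitioned into blocks of total size $O(\Phi(m,n)(mn)^\varepsilon)$ such that, in every block,*

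*(i) either all pairs intersect or none does;*

*(ii) either all pairs overlap, or there are index sets $I,J$ such that, for every pair $(A,B)$ in the block, $A_I$ and $B_J$ are nonempty faces that are cut out by parallel properly separating hyperplanes and satisfy (1).*

*The blocks and this information about them can be computed on a real RAM in expected time $O(\Phi(m,n)(mn)^\varepsilon)$.*

The polyhedra may be unbounded or lower-dimensional, and no general position is assumed.

**Corollary** *Under the assumptions of Theorem 1, the following hold.*

*(a) Among $n$ polyhedra, the intersecting pairs and the overlapping pairs can be counted in expected time $O(n^{2d/(d+1)+\varepsilon})$. In particular, a packing can be recognized in this time.*

*(b) If the bipartite intersection graph of $\mathcal A$ and $\mathcal B$ contains no $K_{s,s}$, then it has $O(s\,\Phi(m,n)(mn)^\varepsilon)$ edges. The same holds for the overlap graph.*

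For (a), take $\mathcal A=\mathcal B$, add up $|U||V|$ over the relevant blocks, and discount the diagonal. For (b), a block consisting of edges has a side with fewer than $s$ members, so $|U||V|\le s(|U|+|V|)$. Part (b) applies in particular to flats of arbitrary dimensions. None of the exponents in Theorem 1 or in (b) can be lowered.

**Theorem 2** *For $d\ge2$ and $\varepsilon>0$ there are $s$ and $c>0$ with the following property. For all $m,n\ge1$, there are lists of $m$ and $n$ full-dimensional simplices in $\mathbb R^d$ whose bipartite intersection graph equals their overlap graph, contains no $K_{s,s}$, and has at least $c\,\Phi(m,n)(mn)^{-\varepsilon}$ edges. If $d\ge3$, each list can be chosen to consist of pairwise disjoint simplices.*

Theorem 2 limits block partitions, not arbitrary algorithms. As evidence about the latter, we reduce Hopcroft's point–hyperplane incidence problem in $\mathbb R^d$ to recognizing a packing in $\mathbb R^d$, for $d\ge3$.

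The established general approach treats the flat spanned by a face as a point of a Grassmannian, whose dimension can reach $g=\lfloor(d+1)^2/4\rfloor$. For $m=n$ this gives the exponent $2-2/(g+1)$, for edge counts [14, 18], for coverings by blocks [9], and for algorithms [2, 13]. We know of no better published bound for general simplices when $d\ge5$. The planar case is classical. For $d=3$, the data structures of Ezra and Sharir [12] and of Agarwal et al. [2] already detect intersections within the time bound of Theorem 1, by partitioning the ambient space. For $d=4$, Ezra and Sharir [13] obtained the exponent $13/8$ for lines against 2-flats, and the unbalanced term $m^{8/9}n^{2/3}$ for segments against tetrahedra. For triangles against triangles in $\mathbb R^4$, and for collisions among tetrahedra moving at constant velocities in $\mathbb R^3$, their exponent is $12/7$. The corollary lowers both $13/8$ and $12/7$ to $8/5$.

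Our proof also partitions the ambient space. It uses Guth's polynomial partitioning [15], repeated on the walls as in [3, 16], and symbolic perturbation [11]. Its distinguishing feature is that flats are never cut into fragments. Pairs that meet no common piece of the partition are settled by a connectedness argument, and the remaining pairs form subproblems of the original kind. The recursion can therefore alternate between the space of points and the space of hyperplanes, which balances faces of unequal dimension.

Section 2 constructs the blocks, Sect. 3 proves Theorem 2, and Sect. 4 gives the algorithm and the reduction from Hopcroft's problem.

## 2 Proof of Theorem 1

Here we prove that the blocks exist, leaving the running time to Sect. 4. The word *bounded* will mean bounded independently of the lists and their lengths.

The functions $\Delta$ and $\Phi$ are nondecreasing in each variable. For $t\ge0$ and $C\ge1$ they satisfy
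$$\Delta(m^t,n^t)=\Delta(m,n)^t,\qquad \Phi(Cm,Cn)\le C^2\Phi(m,n),\qquad \Phi(m,n)\ge\max\{m,n\}. \tag{3}$$
Define the *cost* of a partition into blocks to be $\sum\Phi(|U|,|V|)$. The total size is at most twice the cost. Suppose a partition has cost at most $C\Phi(m,n)(mn)^\varepsilon$, and each block is partitioned further subject to the same bound for its own side lengths. The result has cost at most $C^2\Phi(m,n)(mn)^{2\varepsilon}$. Since $\varepsilon$ is arbitrary, we can afford any bounded number of such refinements.

### 2.1 From Polyhedra to Determinants

Write
$$A=\{x: g_i\cdot(x,1)\ge0,\ 1\le i\le k\},\qquad B=\{x: g'_j\cdot(x,1)\ge0,\ 1\le j\le k\},$$
and let $e_1,\dots,e_{d+1}$ be the standard basis of $\mathbb R^{d+1}$. The *type* of $(A,B)$ is the list of signs of all determinants formed by $d+1$ of the vectors $g_i$, $g'_j$, $e_l$.

**Lemma 1** *A block whose pairs all have the same type satisfies (i) and (ii) of Theorem 1.*

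*Proof* The type is the chirotope of a spanning vector configuration. It determines the ranks of all subsets, the sign vectors of linear functionals on the configuration, and the sign vectors of its linear dependencies [5, Chapter 3].

The functionals positive on $e_{d+1}$ give the sign vectors that the $2k$ affine functions take at points of $\mathbb R^d$. These show whether $A$ meets $B$, which faces $A_I$ and $B_J$ are nonempty, and which inequalities are tight throughout each face. The ranks then give the dimensions of the faces. A point of a polyhedron is relatively interior exactly when every inequality tight there is tight on the whole polyhedron. Hence the type also shows whether $A$ and $B$ overlap.

We claim that nonempty faces $F_A,F_B$ are cut out by parallel properly separating hyperplanes if and only if there is a dependency
$$\sum_i\lambda_ig_i+\sum_j\lambda'_jg'_j+te_{d+1}=0,\qquad \lambda,\lambda',t\ge0,$$
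such that $F_A=A_{\operatorname{supp}\lambda}$, $F_B=B_{\operatorname{supp}\lambda'}$, and at least one of $t>0$, $F_A\ne A$, $F_B\ne B$ holds.

Given the dependency, put $f(x)=\sum\lambda_i\,g_i\cdot(x,1)$. Its minimum on $A$ is $0$, attained exactly on $F_A$. Its maximum on $B$ is $-t$, attained exactly on $F_B$. The last condition says that $f$ is not constant on $A\cup B$, so $\{f=0\}$ and $\{f=-t\}$ are the required hyperplanes. Conversely, such hyperplanes are level sets of an affine function $f$ with these properties. Linear programming duality expresses $f$ and $-t-f$ as nonnegative combinations of the constraints of $A$ and of $B$, respectively. Adding the two expressions gives the dependency.

Thus the type determines the labels and dimensions of all such pairs of faces. If the polyhedra do not overlap, choose a pair with the largest sum of dimensions. It satisfies (1) by Wright's theorem. $\square$

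Each determinant in the type has some rows that depend only on $A$, counting the constant rows among these, while the others depend only on $B$. We now study one such determinant.

### 2.2 Partitioning a Space of Witnesses

Let $1\le a\le b$ and $a+b=d+1$. Let $\mathcal M_a$ be the set of real $a\times(d+1)$ matrices of rank $a$, and define $\mathcal M_b$ likewise. For $X\in\mathcal M_a$ and $Y\in\mathcal M_b$, write $L_X,L_Y$ for the row spaces and $\det(X,Y)$ for the determinant of the stacked matrix. Lists of matrices are *generic* if all their entries together are algebraically independent over $\mathbb Q$. Sublists of generic lists are generic.

A *witness system of codimensions $(c,c')$* consists of a semialgebraic set $W$ of dimension $w=c+c'-1$ and semialgebraic families of subsets $\Gamma_X,\Lambda_Y\subseteq W$ with two properties:

- **(W1)** For each $z\in W$, the set $\{X:z\in\Gamma_X\}$ has codimension at least $c$ in $\mathcal M_a$, and $\{Y:z\in\Lambda_Y\}$ has codimension at least $c'$ in $\mathcal M_b$.
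- **(W2)** If $\det(X,Y)=0$, then $\Gamma_X\cap\Lambda_Y\ne\emptyset$.

We use the following four systems. The Grassmannians are embedded as sets of orthogonal projection matrices, so that everything is defined over $\mathbb Q$.

| $W$ | $\Gamma_X$ | $\Lambda_Y$ | $(c,c')$ |
|---|---|---|---|
| $\mathrm{Gr}(b,d+1)$ | $\{L:L\cap L_X\ne0\}$ | $\{L_Y\}$ | $(1,ab)$ |
| $S^d$ | $S^d\cap L_X^\perp$ | $S^d\cap L_Y^\perp$ | $(a,b)$ |
| $S^d$ | $S^d\cap L_X$ | $S^d\cap L_Y$ | $(b,a)$ |
| $\mathrm{Gr}(a,d+1)$ | $\{L_X\}$ | $\{L:L\cap L_Y\ne0\}$ | $(ab,1)$ |

Both Grassmannians have dimension $ab$. For an $a$-dimensional subspace, lying in a given hyperplane is a condition of codimension $a$, and containing a given line is one of codimension $b$. Meeting a given $b$-dimensional subspace nontrivially has codimension one. These facts and their counterparts for $Y$ give (W1). For (W2), a vanishing determinant means that $L_X$ and $L_Y$ share a line, and also that they lie in a common hyperplane.

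A semialgebraic set has *complexity* at most $K$ if it is a Boolean combination of at most $K$ sign conditions on polynomials of degree at most $K$. We use quantifier elimination, the fiber dimension theorem, and two further standard facts [4, 10].

- Boundedly many sets of bounded complexity admit a common decomposition into boundedly many connected cells of bounded complexity. A cell of dimension $j$ is mapped injectively into $\mathbb R^j$ by a coordinate projection.
- The sign conditions of $\ell$ polynomials of degree at most $D$ on $\mathbb R^j$ have $O((\ell D)^j)$ connected components in total, for fixed $j$.

We also need Guth's theorem [15], in its semialgebraic form [3]:

*Given $N$ semialgebraic subsets of $\mathbb R^j$ of bounded complexity and dimension at most $j-c$, and $D\ge1$, there is a nonzero polynomial $f$ of degree at most $D$ such that each component of $\{f\ne0\}$ meets $O(N/D^c)$ of the sets. The constant depends only on $j$ and the complexity bound.*

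Repeated sets are permitted, since adjoining a point to each makes them distinct.

**Lemma 2** *Fix one of the four witness systems and $\eta,\sigma>0$. There is a constant $K$ with the following property. For any generic lists $\mathcal X\subset\mathcal M_a$ and $\mathcal Y\subset\mathcal M_b$, the set $W$ can be partitioned into at most $K$ pieces $\tau$ of complexity at most $K$, with integers $1\le r_\tau\le K$, so that*
$$\sum_\tau r_\tau^{-w-\eta}\le\sigma \tag{4}$$
*and, for each piece,*
$$\#\{X\in\mathcal X:\Gamma_X\cap\tau\ne\emptyset\}\le\frac{|\mathcal X|}{r_\tau^{c}}+K,\qquad \#\{Y\in\mathcal Y:\Lambda_Y\cap\tau\ne\emptyset\}\le\frac{|\mathcal Y|}{r_\tau^{c'}}+K. \tag{5}$$

*Proof* We prove the same assertion for every semialgebraic $S\subseteq W$ and every $\sigma>0$, by induction on $j=\dim S$. The constant $K$ may depend on $\sigma$ and on the complexity of $S$. The empty set needs no pieces. Decomposing $S$ into cells and dividing $\sigma$ among them, we may assume that a coordinate projection $\pi:S\to\mathbb R^j$ is injective.

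Call $X\in\mathcal M_a$ *exceptional* if $\Gamma_X\cap S$ is nonempty and has dimension greater than $j-c$. By (W1),
$$\dim\{(X,z):z\in\Gamma_X\cap S\}\le\dim\mathcal M_a+j-c.$$
The exceptional matrices therefore form a set with empty interior. This set has bounded complexity, so it lies in the zero set of a nonzero real polynomial whose degree is at most some bounded $E$.

Let $M$ be the number of monomials of degree at most $E$ in the entries of $X$. Evaluating these monomials at $M$ variable matrices gives a square array whose determinant is a nonzero integer polynomial. By genericity, that determinant does not vanish at any $M$ members of $\mathcal X$. Hence fewer than $M$ members of $\mathcal X$ are exceptional. The same argument applies to $\mathcal Y$, with $c'$ in place of $c$. The term $K$ in (5) will absorb all exceptional members.

If $j=0$, only exceptional members have sets meeting $S$. We take $S$ as one piece, with $r_S$ large enough for (4).

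If $j\ge1$, apply Guth's theorem to the sets $\pi(\Gamma_X\cap S)$ for nonexceptional $X\in\mathcal X$. When $j<c$ these sets are empty, and we take the polynomial $1$. Do the same for $\mathcal Y$, and let $f$ be the product of the two polynomials. There is an integer $C\ge1$, independent of $D$, such that $\{f\ne0\}$ has at most $CD^j$ components, each meeting at most $C|\mathcal X|/D^c$ sets of the first kind and $C|\mathcal Y|/D^{c'}$ of the second.

Put $D=Cr$. Take the preimages in $S$ of these components as pieces, all with $r_\tau=r$. They satisfy (5), and their contribution to (4) is at most
$$C(Cr)^jr^{-w-\eta}\le C^{j+1}r^{-\eta}.$$
Fix $r$ large enough that this is at most $\sigma/2$. The remaining set $S\cap\pi^{-1}\{f=0\}$ has bounded complexity and dimension less than $j$. Partition it by induction, using $\sigma/2$. $\square$

### 2.3 Blocks for One Determinant

**Lemma 3** *For generic lists of $m$ matrices in $\mathcal M_a$ and $n$ matrices in $\mathcal M_b$, the pairs can be partitioned into blocks of cost $O(\Phi(m,n)(mn)^\varepsilon)$, on each of which $\det(X,Y)$ has constant sign.*

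*Proof* Put $R=\Delta(m,n)$ and $\eta=\varepsilon/2$. If $R<2$, use single pairs as blocks. Assume from now on that $R\ge2$.

*Choosing two witness systems.* Write $m=R^\xi$ and $n=R^\zeta$. We have $a\le\alpha$. Also $b(a+1)\le\beta(\alpha+1)$, because $\beta$ and $\alpha+1$ are the most nearly equal integers with sum $d+2$. Thus (2) gives
$$\xi,\zeta\ge1,\qquad b\xi+\zeta\ge b(a+1),\qquad \xi+\zeta\ge a+b,\qquad \xi+b\zeta\ge b(a+1).$$
Consider the polygonal path through $(1,ab)$, $(a,b)$, $(b,a)$, $(ab,1)$. Its three segments lie on the boundary lines of the last three inequalities. Its point $(\gamma,\gamma')$ with $\gamma=\min\{\xi,ab\}$ therefore has $\gamma'\le\zeta$, and so
$$R^\gamma\le m,\qquad R^{\gamma'}\le n. \tag{6}$$
Write $(\gamma,\gamma')=\theta(c_1,c_1')+(1-\theta)(c_2,c_2')$, where $0\le\theta\le1$ and the $(c_i,c_i')$ are the codimensions of two of our witness systems. Put $w_i=c_i+c_i'-1$.

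*The recursion.* We build a rooted tree. Each node carries two sublists and two numbers $\rho_1,\rho_2$, with product $\rho=\rho_1\rho_2$. The root carries the full lists and has $\rho_1=\rho_2=1$. A node with $\rho\ge R$ is a leaf.

At any other node, choose system $i=1$ if $\rho_1\le\rho^\theta$, and system $i=2$ otherwise. Apply Lemma 2 to its sublists with $\sigma=1/2$, which forces $r_\tau\ge2$. Each piece $\tau$ gives a child. The child receives the members whose sets $\Gamma_X$ or $\Lambda_Y$ meet $\tau$, and its number $\rho_i$ is multiplied by $r_\tau$. Children with an empty list are discarded. The tree has depth $O(\log R)$, and $\rho\le KR$ throughout, where $K$ serves for both systems.

A step with system 1 multiplies $\rho_1/\rho^\theta$ by a number in $[1,K]$. A step with system 2 multiplies it by a number in $[1/K,1]$. Our rule keeps this ratio in $[1/K,K]$. Hence $\rho_1$ and $\rho_2$ are within bounded factors of $\rho^\theta$ and $\rho^{1-\theta}$.

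*Sizes of the subproblems.* Let $m_\nu,n_\nu$ be the list lengths at a node $\nu$. Induction using (5) gives $m_\nu\le m\rho_1^{-c_1}\rho_2^{-c_2}+2K$, and similarly for $n_\nu$. By (6) and $\rho\le KR$, the additive constants can be absorbed:
$$m_\nu=O(m/\rho^\gamma),\qquad n_\nu=O(n/\rho^{\gamma'}).$$
Write $\bar\rho=\min\{\rho,R\}=R^t$. By (6), we have $m/\bar\rho^{\gamma}\ge m^{1-t}$ and $n/\bar\rho^{\gamma'}\ge n^{1-t}$. By (3), the value of $\Delta$ at $(m/\bar\rho^{\gamma},n/\bar\rho^{\gamma'})$ is then at least $R^{1-t}=R/\bar\rho$. Consequently
$$\Phi(m_\nu,n_\nu)=O\bigl(\Phi(m,n)\,\rho^{1-\gamma-\gamma'}\bigr). \tag{7}$$
At a leaf we have $\rho\ge R$, so the right side of (7) bounds even the product $m_\nu n_\nu$.

Give each node the weight $\rho_1^{-w_1-\eta}\rho_2^{-w_2-\eta}$, which is within a bounded factor of $\rho^{1-\gamma-\gamma'-\eta}$. By (4), the children of a node together weigh at most half as much as the node. The total weight is therefore at most $2$. Summing (7), we obtain
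$$\sum_{\nu\ \mathrm{inner}}\Phi(m_\nu,n_\nu)+\sum_{\nu\ \mathrm{leaf}}m_\nu n_\nu=O\bigl(\Phi(m,n)R^\eta\bigr). \tag{8}$$

*The blocks.* At each inner node, decompose $\mathcal M_a$ into boundedly many connected cells of bounded complexity, so that the set of pieces met by $\Gamma_X$ is constant on each cell. Call these cells *classes*, and do the same for $\mathcal M_b$. The *history* of a matrix at $\nu$ is the sequence of its classes at the inner nodes on the path from the root to $\nu$, inclusive. It is determined by the signs of $O(\log R)$ polynomials of bounded degree in a bounded number of variables. Thus only $(\log 2R)^{O(1)}$ histories occur at $\nu$.

Route each pair $(X,Y)$ down from the root. At an inner node it moves to the child of the first piece met by both $\Gamma_X$ and $\Lambda_Y$. It stops if there is no such piece, or on reaching a leaf. Every pair stops at exactly one node. For a pair from the lists at $\nu$, the two histories determine whether it stops at $\nu$.

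Pairs that stop at a leaf become single-pair blocks. Pairs that stop at an inner node $\nu$ are grouped by their two histories, and each group is a block. Such a block lies in a product $\mathcal C\times\mathcal C'$ of two classes at $\nu$ whose sets of pieces are disjoint. The pieces cover $W$, so $\Gamma_X\cap\Lambda_Y=\emptyset$ for *every* $(X,Y)\in\mathcal C\times\mathcal C'$. By (W2), the determinant has no zero on this connected set. Its sign is therefore constant on the block.

The cost is at most $(\log2R)^{O(1)}$ times the sum in (8). Since $R\le mn$, the lemma follows. $\square$

Now consider arbitrary lists of $a\times(d+1)$ and $b\times(d+1)$ matrices, allowing repetitions and deficient rank. Assign a separate number $\delta_i>0$ to each entry of each listed matrix, with the $\delta_i$ algebraically independent over the field generated by the data. For an array $S$ of signs $\pm1$, obtain $X^S$ by adding $\pm\delta_i$ to each entry of $X$ as $S$ prescribes. Define $Y^T$ in the same way. For each fixed $(S,T)$ the perturbed lists are generic, and in particular $\det(X^S,Y^T)\ne0$.

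Take the $\delta_i$ small enough that every nonzero $\det(X,Y)$ keeps its sign under all these perturbations. A determinant is affine in each entry, so the average of $\det(X^S,Y^T)$ over all $(S,T)$ equals $\det(X,Y)$. If this is zero, both signs occur among the perturbed determinants. The perturbed signs thus determine the original sign, including the value zero. Refining by Lemma 3 once for each of the $2^{(d+1)^2}$ choices of $(S,T)$ proves the following result.

**Theorem 3** *Fix $\varepsilon>0$ and $a,b\ge1$ with $a+b=d+1$. For any $m$ real $a\times(d+1)$ matrices $X$ and $n$ real $b\times(d+1)$ matrices $Y$, the pairs can be partitioned into blocks of cost $O(\Phi(m,n)(mn)^\varepsilon)$, on each of which $\operatorname{sign}\det(X,Y)\in\{-,0,+\}$ is constant.*

The case $a>b$ follows from the symmetry of $\Phi$. To obtain the blocks of Theorem 1, refine once for each determinant in the type. If the determinant depends on only one polyhedron, split the corresponding side of each block into at most three parts. Otherwise use Theorem 3. The type is constant on each final block, and Lemma 1 applies.

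## 3 Examples Showing That the Exponents Are Optimal

We prove Theorem 2 by a random construction. The use of thin slabs, together with point sets whose subsets span large simplices, follows Chazelle [7, 8], whose examples exhibit the term $(mn)^{d/(d+1)}$. Afshani and Cheng [1] used flats and slabs for lower bounds on data structures. For the unbalanced terms we need a volume estimate for matrices of rank one. The polyhedra lie along flats of dimensions $\lceil d/2\rceil-1$ and $\lfloor d/2\rfloor$, the same pair that appears in Wright's extremal example [19, Sect. 3].

Let $\mathcal U=\{1\}\times[0,1]^{\alpha-1}$ and $\mathcal V=\{1\}\times[0,1]^{\beta-1}$, with uniform probability measures. We use a set $P$ of $h$ positions in an $\alpha\times\beta$ matrix and an exponent $\kappa$, chosen in one of two ways:

- the *hook* consists of the first row and column, with $h=d$ and $\kappa=1$;
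- the *full pattern* consists of all positions, with $h=\alpha\beta$ and $\kappa=\beta$.

Put $\varphi(u,v)=(u_iv_j)_{(i,j)\in P}\in\mathbb R^h$. We identify a point $X\in\mathbb R^h$ with a matrix vanishing outside $P$, so that $X\cdot\varphi(u,v)=u^TXv$. In this section $c$ and $C$ denote positive constants.

We will use the following observation twice. Suppose a simplex spanned by points of a bounded set $T\subset\mathbb R^j$ has positive volume, at least half the supremum of all such volumes. By Cramer's rule, the barycentric coordinates of every point of $T$ are at most $2$ in absolute value. So $T$ lies in a region, determined by the simplex, of at most $C$ times its volume. In particular, a set of measure $p>0$ spans a simplex of volume at least $cp$.

**Lemma 4** *Let $Q\subset\mathbb R^h$ be compact and convex, with $0\in Q$. If $\varphi^{-1}(Q)\subseteq\mathcal U\times\mathcal V$ has measure $\mu>0$, then*
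$$\operatorname{vol}Q\ge c\Bigl(\frac{\mu}{\log(2/\mu)}\Bigr)^{\kappa}.$$

*Proof* It suffices to find $h$ vectors in $Q$ whose determinant is this large in absolute value. For the hook, $\varphi(u,v)=(1,u_2,\dots,u_\alpha,v_2,\dots,v_\beta)$, and the observation gives a determinant of at least $c\mu$.

For the full pattern, let $p(y)$ be the measure of the set of $u$ whose section $\{v:u\otimes v\in Q\}$ has measure at least $y$. Then
$$\mu=\int_0^1p(y)\,dy\le\frac\mu2+\int_{\mu/2}^1p(y)\,dy.$$
Hence $y\,p(y)\ge\mu/(2\log(2/\mu))$ for some $y\in(0,1]$. Among the $u$ counted by $p(y)$, choose $u^1,\dots,u^\alpha$ with determinant at least $cp(y)$ in absolute value. In the section of each $u^i$, choose $v^{i1},\dots,v^{i\beta}$ with determinant at least $cy$ in absolute value.

The vectors $u^i\otimes v^{ij}$ lie in $Q$. They are the images of the vectors $e_i\otimes v^{ij}$, which form a block diagonal matrix, under the map $[u^1\cdots u^\alpha]\otimes I_\beta$. Their determinant therefore has absolute value
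$$\bigl|\det(u^1,\dots,u^\alpha)\bigr|^\beta\prod_{i=1}^\alpha\bigl|\det(v^{i1},\dots,v^{i\beta})\bigr|\ \ge\ c\,p(y)^\beta y^\alpha\ \ge\ c\,(y\,p(y))^\beta,$$
where the last step uses $\alpha\le\beta$. $\square$

*Proof of Theorem 2* We realize each of the five terms whose maximum is $\Phi$. For the term $m$, put $m$ small disjoint simplices inside one member of the second list, and place its other members far away and apart from each other. The term $n$ is symmetric. These examples also cover bounded values of $N=mn$, so assume that $N$ is large and $\varepsilon\le1/2$. Put
$$\delta=(mn^\kappa)^{-1/(h+\kappa)}N^{-\varepsilon}.$$
We construct examples with at least $cN\delta$ edges. The hook then gives the third term of (2), the full pattern gives the fourth, and exchanging the lists gives the fifth.

Choose $m$ points $X\in[0,1]^h$ and $n$ triples $(u,v,t)\in\mathcal U\times\mathcal V\times[-1,h+1]$, uniformly and independently. Join $X$ to $(u,v,t)$ when
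$$|u^TXv-t|\le\delta. \tag{9}$$
Since $0\le u^TXv\le h$, the expected number of edges is $2N\delta/(h+2)$. Put $\omega=N^{-\varepsilon}/m$, and consider two bad events.

The first is that some $s$ of the points span no $h$-simplex of volume at least $\omega$. Then $h+1$ of these points, spanning their largest simplex, determine a region of volume at most $C\omega$ that contains the rest. The probability is at most
$$m^s(C\omega)^{s-h-1}=m^{h+1}(CN^{-\varepsilon})^{s-h-1}.$$

The second is that some of the points, say $X_0,\dots,X_h$, span a simplex of volume at least $\omega$ and have $s$ common neighbors. Condition on the points. For a common neighbor, $\varphi(u,v)$ lies in
$$Q=\{z:|(X_i-X_0)\cdot z|\le2\delta,\ 1\le i\le h\},\qquad \operatorname{vol}Q\le C\delta^h/\omega.$$
If $\mu$ is the measure of $\varphi^{-1}(Q)$, each triple is a common neighbor with probability at most $\delta\mu$. We claim that $n\delta\mu\le N^{-\varepsilon}$. This is clear if $\mu<N^{-2}$. Otherwise Lemma 4 gives
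$$n\delta\mu\le C\log N\,\bigl(\delta^{h+\kappa}mn^\kappa N^\varepsilon\bigr)^{1/\kappa}=C\log N\cdot N^{-\varepsilon(h+\kappa-1)/\kappa}\le N^{-\varepsilon},$$
since $h\ge2$ and $N$ is large. The second event thus has probability at most $m^{h+1}N^{-\varepsilon s}$.

For a suitable $s=s(d,\varepsilon)$, both probabilities are at most $N^{-2}$. The bad events then contribute at most $2/N$ to the expected number of edges. As $\kappa\le h$ gives $N\delta\ge N^{1/2-\varepsilon}\ge1$, with positive probability neither event occurs and there are at least $N\delta/(h+2)$ edges. Such a graph contains no $K_{s,s}$.

To realize it, identify $\mathbb R^d$ with $\{(u,z)\in\mathbb R^\alpha\times\mathbb R^\beta:u_1=1\}$. Define the nonempty polytopes
$$A(X)=\{(u,X^Tu):u\in\mathcal U\},\qquad B(u,v,t)=\{(u,z):z\in[-1,h+1]^\beta,\ |z\cdot v-t|\le\delta\}.$$
They meet exactly when (9) holds.

Suppose $d\ge3$, so that $2\le\alpha\le\beta$. Almost surely the chosen vectors $u$ are distinct, making the polytopes $B(u,v,t)$ pairwise disjoint. A common point of $A(X)$ and $A(X')$ requires $(X-X')^Tu=0$. For the full pattern, $X-X'$ almost surely has rank $\alpha$, which excludes this. For the hook, the last coordinate of $(X-X')^Tu$ is $X_{1\beta}-X'_{1\beta}$, which is almost surely nonzero.

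Finally, triangulate each polytope into boundedly many simplices and retain one of them at random. Some choice retains a constant fraction of the edges. Enclose each retained simplex in the interior of a $d$-simplex, so closely that no new intersections arise. Intersecting pairs now overlap, and the theorem follows. $\square$

## 4 Calculating the Blocks

We now prove the running time in Theorem 1. The model is the real RAM with arithmetic operations, comparisons and random choices, and the output is always correct. The type of a block, and hence the information in (i) and (ii), can be found in constant time from any one of its pairs. Running times add up over refinements in the same way as costs. It therefore suffices to compute the partition of Theorem 3 in expected time $O(\Phi(m,n)(mn)^\varepsilon)$.

### 4.1 Blocks for Generic Data

We find the partition at a node by sampling, as in [3]. Let $K$ be the constant of Lemma 2 for $\sigma=4^{-w-\eta}$. As $\tau$ ranges over sets of complexity at most $K$, the sets $\{X:\Gamma_X\cap\tau\ne\emptyset\}$ have bounded complexity, and hence bounded VC-dimension. The same holds for $Y$. By the Vapnik–Chervonenkis sampling theorem (see [3]), there is a constant $\ell\ge2K^{w+1}$ such that, with probability at least $3/4$, a random $\ell$-element sublist estimates the proportion of the list in every such set to within $K^{-w}/2$.

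Draw such a sample from each list at the node. A shorter list serves as its own sample. Take the partition given by Lemma 2 for the two samples. If both estimates are accurate, then for a sampled list the proportion of members whose sets $\Gamma_X$ meet $\tau$ is at most
$$r_\tau^{-c}+K/\ell+K^{-w}/2\le2r_\tau^{-c}\le(r_\tau/2)^{-c},$$
and likewise for $Y$. Also $r_\tau/2\ge2$ and $\sum(r_\tau/2)^{-w-\eta}\le1/2$. The numbers $r_\tau/2$ thus have all the properties used in Lemma 3. We check (5) for these numbers on the whole lists, and resample if it fails. The expected number of trials is at most two.

The partition for the samples has one of finitely many forms, specified by its Boolean formulas and the integers $r_\tau$. For each form, the requirements on its real coefficients are a first-order condition on the sample entries. By definable choice [10], the form and coefficients can be chosen as semialgebraic functions of the samples, defined over $\mathbb Q$. The classes can be taken as fibers of a fixed cylindrical decomposition in the coefficients and the matrix entries.

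By quantifier elimination, the form of the partition, the pieces met by $\Gamma_X$, and the class of $X$ are then determined by the signs of boundedly many fixed integer polynomials in $X$ and the samples. The same holds for $Y$. Each trial consequently takes time $O(m_\nu+n_\nu)$.

Grouping by histories and writing out the blocks multiplies the work by a power of $\log(2mn)$. At a leaf we inspect all $m_\nu n_\nu$ pairs. The comparisons of $\rho$ with $R$, and of $\rho_1$ with $\rho^\theta$, need only be accurate to constant factors. The required time bound follows from (8).

### 4.2 Blocks for Arbitrary Data

The procedure above examines its data only through signs of polynomials from a fixed finite collection, each evaluated at boundedly many entries. This allows us to handle the perturbations of Sect. 2.3 symbolically, as in [11].

For a given input, substituting perturbed entries into this collection and into the determinant, in all possible ways, yields finitely many polynomials in $\delta_1,\delta_2,\dots$. Choose the $\delta_i$ successively, each sufficiently small given its predecessors. Then every nonzero polynomial among these has the sign of the coefficient of its dominant monomial, in the lexicographic order corresponding to $1\gg\delta_1\gg\delta_2\gg\cdots$. Each $\delta_i$ may also be chosen transcendental over the countable field generated by the data and its predecessors.

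The algorithm never needs these values. A sign test involves only boundedly many $\delta_i$, so its dominant coefficient can be found from the original data in constant time. We can therefore run Sect. 4.1 on each of the perturbed pairs of lists with constant overhead. This completes the proof of Theorem 1.

### 4.3 Comparison with Hopcroft's Problem

Hopcroft's problem asks whether one of $n$ points in $\mathbb R^d$ lies on one of $n$ hyperplanes. It can be solved in time $O(n^{2d/(d+1)})$ [6], and we know of no smaller exponent on the real RAM. For $d=3$, the correspondence used below is of the kind employed by de Zeeuw [20] to convert point–plane incidences into intersections of lines.

**Proposition** *For fixed $d\ge3$, Hopcroft's problem in $\mathbb R^d$ reduces in expected time $O(n\log n)$ to deciding whether at most $2n$ flats in $\mathbb R^d$ form a packing.*

*Proof* Remove duplicates by sorting. After a suitable invertible linear change of coordinates, three conditions hold: the points have distinct last coordinates; every hyperplane has an equation
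$$x_1+p_2x_2+\dots+p_dx_d=t;$$
and nonparallel hyperplanes have distinct coefficients $p_2$. These conditions require $O(n^2)$ nonzero polynomials of bounded degree not to vanish at the matrix of the change. A random matrix with integer entries in $[1,Cn^2]$ succeeds with probability at least $1/2$, for a suitable constant $C$. Success can be checked by sorting.

Replace each point $x$ and each hyperplane by the respective flats
$$\{(\lambda,\ x_1+\lambda x_2,\ x_3,\dots,x_d):\lambda\in\mathbb R\},\qquad \{y:\ y_1=p_2,\ \ y_2+p_3y_3+\dots+p_dy_d=t\}.$$
The lines are pairwise disjoint because their last coordinates differ. Two flats of the second kind either have different $p_2$ or come from distinct parallel hyperplanes, so they too are disjoint. A line meets a flat of the second kind exactly when the point lies on the hyperplane. Since a flat is its own relative interior, the family is a packing exactly when there is no incidence. $\square$

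## References

1. Afshani, P., Cheng, P.: Lower bounds for intersection reporting among flat objects. arXiv:2302.11433 (2023)
2. Agarwal, P.K., Aronov, B., Ezra, E., Katz, M.J., Sharir, M.: Intersection queries for flat semi-algebraic objects in three dimensions and related problems. arXiv:2203.10241 (2022)
3. Agarwal, P.K., Aronov, B., Ezra, E., Zahl, J.: An efficient algorithm for generalized polynomial partitioning and its applications. SIAM J. Comput. **50** (2021); arXiv:1812.10269
4. Basu, S., Pollack, R., Roy, M.-F.: Algorithms in Real Algebraic Geometry, 2nd edn. Springer, Berlin (2006)
5. Björner, A., Las Vergnas, M., Sturmfels, B., White, N., Ziegler, G.M.: Oriented Matroids, 2nd edn. Cambridge University Press, Cambridge (1999)
6. Chan, T.M., Zheng, D.W.: Hopcroft's problem, log-star shaving, 2D fractional cascading, and decision trees. In: Proc. ACM–SIAM Symposium on Discrete Algorithms (2022)
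7. Chazelle, B.: Lower bounds on the complexity of polytope range searching. J. Am. Math. Soc. **2** (1989)
8. Chazelle, B.: Lower bounds for off-line range searching. Discrete Comput. Geom. **17** (1997)
9. Do, T.: Representation complexities of semi-algebraic graphs. arXiv:1709.08259 (2017)
10. van den Dries, L.: Tame Topology and O-minimal Structures. Cambridge University Press, Cambridge (1998)
11. Edelsbrunner, H., Mücke, E.P.: Simulation of simplicity: a technique to cope with degenerate cases in geometric algorithms. ACM Trans. Graph. **9** (1990)
12. Ezra, E., Sharir, M.: On ray shooting for triangles in 3-space and related problems. SIAM J. Comput. **51** (2022)
13. Ezra, E., Sharir, M.: Intersection searching amid tetrahedra in four dimensions. arXiv:2208.06703 (2022)
14. Fox, J., Pach, J., Sheffer, A., Suk, A., Zahl, J.: A semi-algebraic version of Zarankiewicz's problem. J. Eur. Math. Soc. **19** (2017)
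15. Guth, L.: Polynomial partitioning for a set of varieties. Math. Proc. Camb. Philos. Soc. **159** (2015)
16. Matoušek, J., Patáková, Z.: Multilevel polynomial partitions and simplified range searching. Discrete Comput. Geom. **54** (2015)
17. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
18. Tidor, J., Yu, H.-H.H.: Multilevel polynomial partitioning and semialgebraic hypergraphs: regularity, Turán, and Zarankiewicz results. arXiv:2407.20221 (2024)
19. Wright, S.E.: On the dimension of a face exposed by proper separation of convex polyhedra. Discrete Comput. Geom. **43** (2010)
20. de Zeeuw, F.: A short proof of Rudnev's point-plane incidence bound. arXiv:1612.02719 (2016)
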